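# A Dimension Count in Place of Ample Parameterization for Generic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Rockafellar showed that the solution mapping of an inclusion $f(w,x)+F(x)\ni0$ in $\mathbb R^m$ has the Aubin property, or a single-valued Lipschitzian localization, exactly when its canonically perturbed linearization does, provided that $\nabla_wf$ has rank $m$. That requires $d\ge m$ parameters. We prove both equivalences under a weaker condition. For every $\mathcal C^1$ function $f$, this condition holds at all solutions after a Baire-generic affine perturbation, provided that $d\ge1$ and the closed graph of $F$ has topological dimension at least $m-d$ near each of its points. In particular, one generic parameter suffices for every maximal monotone $F$. An exact formula for the normal cone to the solution graph follows. Examples show that the bound $m-d$ cannot be lowered, that "generic" cannot be replaced by "almost every," and that the corresponding statement for isolated calmness is false.

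**Keywords.** Variational inclusions, ample parameterization, Aubin property, strong regularity, Baire category, topological dimension.

## 1. Introduction

We study the variational inclusion
$$f(w,x)+F(x)\ni0, \tag{1.1}$$
in which $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ is $\mathcal C^1$, the mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph $G$, and $d,n,m\ge1$. Let $S(w)$ be its set of solutions $x$. For a reference pair $z_*=(w_*,x_*)\in\operatorname{gph}S$, put
$$y_*=-f(z_*),\qquad A=\nabla_xf(z_*),\qquad B=\nabla_wf(z_*).$$
The standard stability tests for $S$ are really tests for the auxiliary mapping
$$S_*(y)=\{x\mid f_*(x)+F(x)\ni y\}, \tag{1.2}$$
where $f_*$ is any $\mathcal C^1$ function with $f_*(x_*)=f(z_*)$ and $\nabla f_*(x_*)=A$.

Dontchev and Rockafellar [3; Theorems 2.2, 3.2, 4.2] compared the two mappings with respect to isolated calmness, the Aubin property, and single-valued Lipschitzian localization. If $S_*$ has one of these properties at $0$ for $x_*$, then $S$ has it at $w_*$ for $x_*$. The converse holds when the parameterization is *ample*:
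$$\operatorname{rank}B=m. \tag{1.3}$$
Applied to the inclusion $f(w_*,x)-y+F(x)\ni0$, their result also shows that the choice of $f_*$ is immaterial.

The converse needs some hypothesis, as $f=x^3-w^3$, $F=0$ shows. But (1.3) is impossible when $d<m$. Even when $d\ge m$, its failure can be stable: for $f=x-\|w\|^2$ and $F=0$, every small affine perturbation has a solution that violates (1.3). Our aim is to show that far less is typically needed.

For a closed set $D$ and $p\in D$, let $T_D(p)$, $\widehat N_D(p)$ and $N_D(p)$ be the tangent, regular normal and limiting normal cones of [16]. The *paratingent cone* $P_D(p)$ consists of the limits of vectors $u_j$ such that $p_j,\ p_j+\tau_ju_j\in D$ for some $p_j\to p$ and $\tau_j\searrow0$. We write $\xi\in D^*F(\eta)$ when $(\xi,-\eta)\in N_G(x_*,y_*)$. The usual qualification condition for (1.1) is
$$B^\top\eta=0,\quad 0\in A^\top\eta+D^*F(\eta)\quad\Longrightarrow\quad\eta=0. \tag{1.4}$$

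Let $\mathcal A$ be the space of affine functions $\mathbb R^d\times\mathbb R^n\to\mathbb R^m$. Throughout, $\Theta$ is a subspace of $\mathcal A$ containing all affine functions of $w$ alone. For $\theta\in\Theta$, let $S_\theta$ be the solution mapping with $f+\theta$ in place of $f$. Put $H_\theta=\operatorname{gph}S_\theta$ and $H=\operatorname{gph}S$.

**Definition 1.1** (steady parameterization). *The inclusion (1.1) is steadily parameterized at $z_*$, relative to $\Theta$, if the following hold whenever $\theta_j\to0$ in $\Theta$ and $z_j\to z_*$ with $z_j\in H_{\theta_j}$.*

(a) *If $v_j\in\widehat N_{H_{\theta_j}}(z_j)$ and $v_j\to v$, then $v\in N_H(z_*)$.*

(b) *If (1.4) holds, $z_j+\tau_ju_j\in H_{\theta_j}$, $\tau_j\searrow0$ and $u_j\to u$, then $u\in P_H(z_*)$.*

Condition (1.4) is not itself part of the requirement. When it fails, (b) is vacuous.

Sections 2 and 3 show that ample parameterizations are steady, and that steadiness suffices for the equivalences concerning the Aubin property and Lipschitzian localization. The main result is in Section 4. Suppose that
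$$d+\dim O\ge m\quad\text{for every nonempty relatively open }O\subset G, \tag{1.5}$$
where $\dim$ is topological dimension. Then for all $\theta\in\mathcal A$ outside a meager set, the perturbed inclusion is steadily parameterized at *every* solution. Condition (1.5) holds for every $F$ when $d\ge m$. It holds for every $d\ge1$ when $G$ is a topological manifold of dimension $m$, as it is for maximal monotone $F$. This is a category statement and does not certify any particular $\theta$.

Section 5 treats derivative formulas and calmness. Section 6 gives three examples that mark the limits of the main result. Section 7 applies it to variational inequalities and minimization.

The closest earlier alternative to (1.3) is due to Levy and Mordukhovich [11]; see also [13; Section 4.4]. It gives the equivalence for the Aubin property under (1.4) together with Clarke regularity of $G$, which already fails at the corner of $\operatorname{gph}N_{\mathbb R_+}$. Benko, Gfrerer and Outrata [1; Corollary 3.2] give the equivalence for isolated calmness under metric subregularity. Gfrerer and Outrata [7] give sufficient conditions for the Aubin property of $S$ that can hold when $S_*$ lacks it. Under (1.5), our result confines that situation to a meager set of perturbations.

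Earlier genericity theorems, such as [17] and [10] for nonlinear programs and [4] for semialgebraic problems, rest on Sard-type arguments and need smooth or stratifiable data. No such structure is assumed for $F$ here, and Example 6.2 shows that a measure-theoretic version would be false. Our argument draws instead on the ideas of Fort's generic continuity theorem [6] and Nöbeling's projection theorem [14].

Norms are Euclidean, and $\mathbb B_r(p)$ is a closed ball. A set is *residual* if its complement is meager. As in [3], we use the representation
$$H_\theta=Q_\theta^{-1}(G),\qquad Q_\theta(w,x)=\big(x,-f(w,x)-\theta(w,x)\big),\qquad Q=Q_0.$$

## 2. Aubin property

The mapping $S$ has the *Aubin property* at $w_*$ for $x_*$ if there are neighborhoods $W$ of $w_*$ and $U$ of $x_*$ and a constant $\gamma$ such that
$$S(w)\cap U\subset S(w')+\gamma\|w-w'\|\,\mathbb B_1(0)\quad\text{for all }w,w'\in W.$$
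The infimum of such $\gamma$ is denoted by $\operatorname{lip}S(w_*|x_*)$. By the Mordukhovich criterion [16; 9.40], the property holds if and only if
$$(c,0)\in N_H(z_*)\ \Longrightarrow\ c=0, \tag{2.1}$$
and then $\operatorname{lip}S(w_*|x_*)=\sup\{\|c\|\mid(c,v)\in N_H(z_*),\ \|v\|\le1\}$. The graph of $S_*$ is the preimage of $G$ under the diffeomorphism $(y,x)\mapsto(x,y-f_*(x))$. The criterion for $S_*$ therefore reads
$$0\in A^\top\eta+D^*F(\eta)\ \Longrightarrow\ \eta=0. \tag{2.2}$$

**Theorem 2.1** (criterion for the Aubin property). *Let (1.1) be steadily parameterized at $z_*$. Then $S$ has the Aubin property at $w_*$ for $x_*$ if and only if $S_*$ has it at $0$ for $x_*$. In that case (1.4) holds and*
$$\operatorname{lip}S(w_*|x_*)=\sup\big\{\|B^\top\eta\|\ \big|\ \xi\in D^*F(\eta),\ \|A^\top\eta+\xi\|\le1\big\}. \tag{2.3}$$

This will follow from a description of the normal cone to $H$.

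**Theorem 2.2** (normal cone alternative). *Let (1.1) be steadily parameterized at $z_*$ relative to $\Theta$.*

(i) *If (1.4) holds, then*
$$N_H(z_*)=\big\{(B^\top\eta,\ A^\top\eta+\xi)\ \big|\ \xi\in D^*F(\eta)\big\}. \tag{2.4}$$

(ii) *If (1.4) fails, then $N_H(z_*)\supset\mathbb R^d\times\{0\}$. If moreover $\Theta=\mathcal A$, then $N_H(z_*)=\mathbb R^{d+n}$.*

**Proof.** We use two parts of the chain rule [16; 6.14]. The inclusion $\subset$ in (2.4) holds under (1.4). Without any qualification, for $z\in H_\theta$,
$$(\xi,-\eta)\in\widehat N_G(Q_\theta(z))\ \Longrightarrow\ \nabla(f+\theta)(z)^\top\eta+(0,\xi)\in\widehat N_{H_\theta}(z). \tag{2.5}$$

Suppose that $\theta_j\to0$ in $\Theta$ with $\theta_j(z_*)=0$, that $\xi_j\in D^*F(\eta_j)$, and that
$$v_j:=\nabla(f+\theta_j)(z_*)^\top\eta_j+(0,\xi_j)\to v.$$
We claim that $v\in N_H(z_*)$. Fix $j$. There are points $(x,y)\in G$ and regular normals $(\xi,-\eta)\in\widehat N_G(x,y)$ with $(x,y,\xi,\eta)$ arbitrarily close to $(x_*,y_*,\xi_j,\eta_j)$. Put $z=(w_*,x)$, and let $\theta$ be $\theta_j$ minus the constant $y+f(z)+\theta_j(z)$. Then $Q_\theta(z)=(x,y)$. We can arrange that $z$, $\theta$ and the vector on the right in (2.5) are within $1/j$ of $z_*$, $\theta_j$ and $v_j$, respectively. The claim now follows from Definition 1.1(a).

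Taking $\theta_j=0$ and constant sequences $\xi_j,\eta_j$ gives the inclusion $\supset$ in (2.4). This proves (i).

If (1.4) fails, take a unit vector $\eta$ with $B^\top\eta=0$ and $\xi:=-A^\top\eta\in D^*F(\eta)$. Given $v\in\mathbb R^{d+n}$, set
$$\theta_j(z)=j^{-1}\langle v,z-z_*\rangle\eta,\qquad \eta_j=j\eta,\qquad\xi_j=j\xi .$$
Then $v_j=v$ for all $j$. We have $\theta_j\in\Theta$ if $v\in\mathbb R^d\times\{0\}$, and for every $v$ if $\Theta=\mathcal A$. The claim gives (ii). □

**Proof of Theorem 2.1.** The property passes from $S_*$ to $S$ by [3; Theorem 3.2]. Suppose $S$ has it. Since $d\ge1$, condition (2.1) excludes case (ii) of Theorem 2.2, so (1.4) and (2.4) hold. If $0\in A^\top\eta+D^*F(\eta)$, then $(B^\top\eta,0)\in N_H(z_*)$. Hence $B^\top\eta=0$ by (2.1), and $\eta=0$ by (1.4). This proves (2.2). Formula (2.3) follows from (2.4). □

The next proposition shows that Theorem 2.1 includes the ample case.

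**Proposition 2.3** (ample implies steady). *Under (1.3), the inclusion is steadily parameterized at $z_*$ relative to every $\Theta$.*

**Proof.** The Jacobian $\nabla Q(z_*)$ is surjective, so there is a linear $R$ for which $(Q,R)$ is a diffeomorphism near $z_*$. Put $\Omega_\theta=(Q,R)^{-1}\circ(Q_\theta,R)$. This is $\mathcal C^1$ in $(\theta,z)$ near $(0,z_*)$, and $\Omega_0$ is the identity. Locally, $z\in H_\theta$ if and only if $\Omega_\theta(z)\in H$.

For sequences as in Definition 1.1(a), the vectors $\nabla\Omega_{\theta_j}(z_j)^{-\top}v_j$ are eventually regular normals to $H$ at the points $\Omega_{\theta_j}(z_j)\to z_*$, and they tend to $v$. For sequences as in (b), the quotients $[\Omega_{\theta_j}(z_j+\tau_ju_j)-\Omega_{\theta_j}(z_j)]/\tau_j$ tend to $u$. □

## 3. Lipschitzian localization

The mapping $S$ has a *single-valued Lipschitzian localization* at $w_*$ for $x_*$ if $w\mapsto S(w)\cap U$ is single-valued and Lipschitz continuous near $w_*$ for some neighborhood $U$ of $x_*$. For $S_*$ with affine $f_*$, this property is Robinson's *strong regularity* [15].

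**Theorem 3.1** (criterion for Lipschitzian localization). *Let (1.1) be steadily parameterized at $z_*$. Then $S$ has a single-valued Lipschitzian localization at $w_*$ for $x_*$ if and only if $S_*$ has one at $0$ for $x_*$.*

**Proof.** The property passes from $S_*$ to $S$ by [3; Theorem 4.2]. Suppose $S$ has it, with constant $\gamma$. Then
$$\|x'\|\le\gamma\|w'\|\quad\text{for all }(w',x')\in P_H(z_*). \tag{3.1}$$
By Theorem 2.1, $S_*$ has the Aubin property and (1.4) holds. We may take $f_*=f(w_*,\cdot)$.

Suppose there were $y_j\to0$ and distinct points $x_j,\tilde x_j\in S_*(y_j)$, both tending to $x_*$. For the constant functions $\theta_j=-y_j$, both $(w_*,x_j)$ and $(w_*,\tilde x_j)$ lie in $H_{\theta_j}$. Apply Definition 1.1(b) along a subsequence, with $\tau_j=\|\tilde x_j-x_j\|$. It yields $(0,x')\in P_H(z_*)$ with $\|x'\|=1$, contrary to (3.1).

Thus $S_*(y)$ has at most one point in a fixed neighborhood of $x_*$ for all $y$ near $0$. The Aubin property shows that this point exists and is Lipschitz continuous in $y$ near $0$. □

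## 4. Generic parameterizations

When $m=n$, let $\mathcal A_1$ be the space of functions $\theta(w,x)=a+Mw+\rho x$ with $a\in\mathbb R^n$, $M\in\mathbb R^{n\times d}$ and $\rho\in\mathbb R$.

**Theorem 4.1** (generic equivalence at all solutions). *Suppose that either*

(i) *$\Theta=\mathcal A$ and the dimension condition (1.5) holds, or*

(ii) *$m=n$, $\Theta=\mathcal A_1$ and $F$ is maximal monotone.*

*Then for every $\theta$ in a residual subset of $\Theta$, the inclusion with $f+\theta$ in place of $f$ is steadily parameterized, relative to $\Theta$, at every $(w_*,x_*)\in\operatorname{gph}S_\theta$.*

*Consequently, at every such pair, $S_\theta$ has the Aubin property if and only if the auxiliary mapping (1.2) formed from $f+\theta$ has it at $0$ for $x_*$. The same is true of single-valued Lipschitzian localization.*

The proof uses three lemmas. The first adapts Nöbeling's rational-coordinate argument [14] so that the directions of the planes can be restricted to any open set.

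**Lemma 4.2** (planes meeting a compact set). *Let $X\subset\mathbb R^q\times\mathbb R^m$ be compact with $\dim X\ge m$, and let $\mathcal L\subset\mathbb R^{m\times q}$ be nonempty and open. Then the set*
$$K=\{(a,L)\in\mathbb R^m\times\mathcal L\mid y+a+Lz=0\text{ for some }(z,y)\in X\}$$
*has nonempty interior.*

**Proof.** By compactness, $K$ is relatively closed in $\mathbb R^m\times\mathcal L$. Suppose it is nowhere dense, and put $s=q+m$. For an affine map $\psi:\mathbb R^s\to\mathbb R^s$ and an $m$-element set $I\subset\{1,\dots,s\}$, write the components of $\psi$ indexed by $I$ as
$$\psi_I(z,y)=b_I+C_Iz+D_Iy.$$
Let $\mathcal U$ be the open set of invertible $\psi$ such that, for every $I$, the matrix $D_I$ is nonsingular and $D_I^{-1}C_I\in\mathcal L$.

To see that $\mathcal U$ is nonempty, take $L_0\in\mathcal L$ and vectors $c_1,\dots,c_s\in\mathbb R^m$ of which any $m$ are independent. The map with components $\langle c_i,y+L_0z\rangle$ satisfies all the conditions except invertibility. A small perturbation supplies that.

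For each $I$ and $r\in\mathbb Q^m$, the map
$$\mathcal U\ni\psi\mapsto\big(D_I^{-1}(b_I-r),\ D_I^{-1}C_I\big)\in\mathbb R^m\times\mathcal L$$
is continuous and open. The preimage of $K$ under it is therefore nowhere dense. By Baire's theorem, some $\psi\in\mathcal U$ lies in none of these countably many preimages.

For this $\psi$, no equation $\psi_I=r$ has a solution in $X$. Thus $\psi$ embeds $X$ in the set of points of $\mathbb R^s$ with at most $m-1$ rational coordinates. That set has dimension at most $m-1$ [9; Chapter III], a contradiction. □

Consider now the closed set $Z=\{(\theta,z)\in\Theta\times\mathbb R^{d+n}\mid z\in H_\theta\}$.

**Lemma 4.3** (persistence of solutions). *Under either hypothesis of Theorem 4.1, every nonempty relatively open set $Z_0\subset Z$ projects onto a subset of $\Theta$ with nonempty interior.*

**Proof.** Let $(\theta,z)\in Z_0$, with $z=(w,x)$.

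*Case (i).* Write $\theta(z')=a+Lz'$. For $\varepsilon>0$, let $X$ be the image of
$$\mathbb B_\varepsilon(w)\times\big(G\cap\mathbb B_\varepsilon(Q_\theta(z))\big)$$
under the homeomorphism $(w',x',y')\mapsto(w',x',y'+f(w',x'))$. Taking the product of a nonempty compact metric space with an interval raises its dimension by one [8]. Hence $\dim X\ge m$ by (1.5).

Apply Lemma 4.2 with $\mathcal L$ the open $\varepsilon$-ball about $L$. Each $(a',L')\in K$ defines an affine function $\theta'$ and comes with a point $(z',y')\in X$ such that $\theta'(z')=-y'$. This means that $z'\in H_{\theta'}$. As $\varepsilon\to0$, the set $X$ shrinks to $(z,-\theta(z))$, so $a'=-y'-L'z'$ tends to $a$, uniformly over $K$. For small $\varepsilon$, all these pairs $(\theta',z')$ lie in $Z_0$. The projection of $Z_0$ then contains $K$.

*Case (ii).* Write $\theta(w',x')=a+Mw'+\rho x'$. By Minty's theorem [16; 12.15], $J=(I+F)^{-1}$ is Lipschitz continuous on $\mathbb R^n$ and $t\mapsto(Jt,t-Jt)$ parameterizes $G$. Keep $w$ fixed and put
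$$g_\theta(t)=(f+\theta)(w,Jt)+t-Jt.$$
Each zero $t$ of $g_\theta$ gives a point $(w,Jt)\in H_\theta$, and $x=Jt_0$ for some zero $t_0$.

By Rademacher's theorem, we can move $t_0$ slightly so that $E=\nabla J(t_0)$ exists. We adjust $a$ to retain $g_\theta(t_0)=0$, and the new pair remains in $Z_0$. Monotonicity gives $\langle Eu,(I-E)u\rangle\ge0$ for all $u$, and
$$\nabla g_\theta(t_0)=\big(\nabla_xf(w,Jt_0)+\rho I\big)E+I-E.$$
For large $\rho$ this matrix is nonsingular. Indeed, if it annihilates $u$, pairing with $Eu$ gives $Eu=0$, and then $u=0$. Its determinant is thus a nonzero polynomial in $\rho$. After a further small change of $\rho$ and $a$, we may assume that $D=\nabla g_\theta(t_0)$ is nonsingular.

For small $r>0$, the map $t\mapsto t-D^{-1}g_\theta(t)$ sends $\mathbb B_r(t_0)$ into $\mathbb B_{r/2}(t_0)$. For all $\theta'$ near $\theta$, the map $t\mapsto t-D^{-1}g_{\theta'}(t)$ then sends $\mathbb B_r(t_0)$ into itself. Brouwer's theorem gives a zero of $g_{\theta'}$ in that ball. With $r$ small enough, a neighborhood of $\theta$ lies in the projection of $Z_0$. □

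**Lemma 4.4** (stability of the solution graph). *If (1.4) holds, then $\theta\mapsto H_\theta$ has the Aubin property at $0$ for $z_*$.*

**Proof.** This is the solution mapping of $f(z)+\theta(z)+F(x)\ni0$, with unknown $z=(w,x)$ and parameter $\theta$. For this inclusion, criterion (2.2) is exactly (1.4). Apply [3; Theorem 3.2]. □

**Proof of Theorem 4.1.** Let $O$ and $V$ range over a countable base of open sets in $\mathbb R^{d+n}$, and let $\delta$ range over the positive rationals. Define
$$\begin{aligned}
E(O,V)&=\{\theta\mid \widehat N_{H_\theta}(z)\cap V=\emptyset\ \text{ for all }z\in H_\theta\cap O\},\\
E(O,V,\delta)&=\{\theta\mid z+\tau u\notin H_\theta\ \text{ for all }z\in H_\theta\cap O,\ u\in V,\ 0<\tau<\delta\}.
\end{aligned}$$
For each of these countably many sets $E$, remove from $\Theta$ the nowhere dense set $\operatorname{cl}E\setminus\operatorname{int}\operatorname{cl}E$. What remains is residual. Each of its elements has the following property:
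$$\text{if it belongs to one of the sets }E,\text{ then }E\text{ is dense in a neighborhood of it.} \tag{4.1}$$
Fix such an element. By absorbing it into $f$, we may assume that it is $0$. Let $z_*\in H$ be arbitrary.

*Verification of Definition 1.1(a).* Let $v\notin N_H(z_*)$. Then $0\in E:=E(O,V)$ for some $O\ni z_*$ and $V\ni v$. By (4.1), $E$ is dense in an open neighborhood $\Theta_0$ of $0$. It suffices to show that $\Theta_0\subset E$, since $v$ then cannot be a limit of the kind in (a). We use the standard device for approximating normals; compare [16; 6.18].

Suppose that $\theta\in\Theta_0$, $z\in H_\theta\cap O$ and $v'\in\widehat N_{H_\theta}(z)\cap V$. By [16; 6.11], there is a $\mathcal C^1$ function $h$ with $\nabla h(z)=v'$ whose maximum over $H_\theta$ is attained only at $z$. By Lemma 4.3 and the density of $E$, there are pairs $(\theta_k,z_k)\in Z$ tending to $(\theta,z)$ with $\theta_k\in E$.

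For large $k$, let $\tilde z_k$ maximize $h$ over $H_{\theta_k}\cap\mathbb B_1(z)$. Since $h(\tilde z_k)\ge h(z_k)$, every cluster point $\tilde z$ of these maximizers lies in $H_\theta$ and satisfies $h(\tilde z)\ge h(z)$. Hence $\tilde z_k\to z$. For large $k$ we obtain
$$\tilde z_k\in H_{\theta_k}\cap O,\qquad\nabla h(\tilde z_k)\in\widehat N_{H_{\theta_k}}(\tilde z_k)\cap V.$$
This contradicts $\theta_k\in E$.

*Verification of Definition 1.1(b).* Assume (1.4), take sequences as in (b), and suppose that $u\notin P_H(z_*)$. Then $0\in E:=E(O,V,\delta)$ for some $O\ni z_*$, $V\ni u$ and $\delta$. By (4.1), $\theta_j\in\operatorname{cl}E$ for large $j$.

Fix such a $j$, so large that $z_j\in O$, $u_j\in V$ and $\tau_j<\delta$. We also require that $\theta_j$, $z_j$ and $z_j+\tau_ju_j$ lie in the interiors of the neighborhoods supplied by Lemma 4.4. For $\theta$ near $\theta_j$, the set $H_\theta$ then contains points $z$ and $\tilde z$ within $\gamma\|\theta-\theta_j\|$ of $z_j$ and $z_j+\tau_ju_j$, respectively. If $\theta$ is close enough to $\theta_j$, then $z\in O$ and $(\tilde z-z)/\tau_j\in V$, so $\theta\notin E$. This contradicts $\theta_j\in\operatorname{cl}E$.

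The parameterization is therefore steady at $z_*$. The two equivalences follow from Theorems 2.1 and 3.1. □

## 5. Generalized differentiation and calmness

Theorems 2.2 and 4.1 determine the normal cone at every point of a generic solution graph. We now add the tangent and paratingent cones, which are the graphs of the graphical derivative and the strict graphical derivative.

The mapping $S$ is *calm at $w_*$ for isolated $x_*$* if there is a constant $\gamma$ with $\|x-x_*\|\le\gamma\|w-w_*\|$ for all $(w,x)\in H$ near $z_*$. By compactness of the unit sphere, this is equivalent to $T_H(z_*)$ containing no vector $(0,x')$ with $x'\neq0$.

**Theorem 5.1** (generic derivative formulas). *Assume (1.5), and replace $f$ by $f+\theta$ with $\theta$ in the residual set of Theorem 4.1(i). At every $z_*\in H$, either $N_H(z_*)=\mathbb R^{d+n}$ or all of the following hold:*

(a) *the qualification condition (1.4) and the normal cone formula (2.4);*

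(b) *$T_H(z_*)=\nabla Q(z_*)^{-1}T_G(x_*,y_*)$ and $P_H(z_*)=\nabla Q(z_*)^{-1}P_G(x_*,y_*)$, where the inverse denotes a preimage;*

(c) *$S$ is calm at $w_*$ for isolated $x_*$ if and only if $S_*$ is calm at $0$ for isolated $x_*$.*

**Proof.** If $N_H(z_*)\ne\mathbb R^{d+n}$, Theorem 2.2 gives (a). The inclusions $\subset$ in (b) hold because $Q$ is $\mathcal C^1$.

Conversely, let $u=(w',x')$ satisfy $\nabla Q(z_*)u\in P_G(x_*,y_*)$. Take points $(x_j,y_j)$ and $(x_j,y_j)+\tau_j(x_j',y_j')$ in $G$ with
$$(x_j,y_j)\to(x_*,y_*),\qquad\tau_j\searrow0,\qquad(x_j',y_j')\to(x',-Bw'-Ax').$$
Put $z_j=(w_*,x_j)$ and $\tilde z_j=z_j+\tau_j(w',x_j')$. These points lie in $H_{\theta_j}$ and $H_{\tilde\theta_j}$ for the constants
$$\theta_j=-y_j-f(z_j),\qquad\tilde\theta_j=-y_j-\tau_jy_j'-f(\tilde z_j)=\theta_j+o(\tau_j).$$
By Lemma 4.4, $H_{\theta_j}$ contains a point within $o(\tau_j)$ of $\tilde z_j$. Definition 1.1(b) gives $u\in P_H(z_*)$. For a tangent vector we can take $(x_j,y_j)=(x_*,y_*)$. Then $\theta_j=0$ and $z_j=z_*$, so the same construction gives $u\in T_H(z_*)$.

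By (b), both properties in (c) say that $(x',-Ax')\in T_G(x_*,y_*)$ only for $x'=0$. □

Once (1.4) is available, the tangent formula and (c) are known; see [1]. What the theorem adds for them is that, generically, (1.4) can fail only where every vector is normal to the solution graph.

## 6. Limits of the generic equivalence

**Example 6.1** (the dimension bound is sharp). *For $1\le d<m$ there is a closed-graph $F$ satisfying (1.5) with $m-1$ in place of $m$, with the following property. For every $\mathcal C^1$ function $f$ and every $\theta\in\mathcal A$ outside a meager null set, both equivalences in Theorem 4.1 fail at every solution.*

Take $n=1$ and define
$$F(0)=\mathbb R^m,\qquad F(1/j)=j^{-1}\mathbb Z^{d+1}\times\mathbb R^{m-d-1}\quad(j=1,2,\dots),$$
with $F(x)=\emptyset$ elsewhere. The graph is closed, and each of its nonempty relatively open subsets has dimension at least $m-d-1$.

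The set of $\theta$ for which some $1/j$ belongs to some $S_\theta(w)$ is $\sigma$-compact. For each fixed linear part, the constant terms of these $\theta$ lie in countably many $\mathcal C^1$ images of $\mathbb R^{m-1}$. The set is therefore null and, being $\sigma$-compact, meager. For every other $\theta$ we have $S_\theta(w)=\{0\}$ for all $w$.

On the other hand, for any auxiliary mapping there are $y_j\to0$ with $1/j\in S_*(y_j)$, while $S_*(y)=\{0\}$ for almost every $y$. So $S_*$ lacks the Aubin property at $0$ for $0$. □

The next two examples share a construction with $d=1$ and $m=n=2$. The *pit* with center $c$ and depth $r\le1$ is the function $\min\{0,4\|x-c\|-r\}$. Its support is $\mathbb B_{r/4}(c)$. Given a family of pits with infimum $\phi$, set
$$F(x)=4x+(0,\phi(x)),\qquad f(w,x)=-3x-(w,0).$$
Since $\phi$ is Lipschitz continuous with constant $4$, the mapping $F$ is Lipschitz continuous and maximal monotone.

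For small $\theta=(\theta^1,\theta^2)\in\mathcal A$, solve $x_1-w+\theta^1(w,x)=0$ as $w=\lambda(x)$, and put $\ell(x)=x_2+\theta^2(\lambda(x),x)$. The functions $\lambda$ and $\ell$ are affine, and
$$(f+\theta)(w,x)+F(x)=T\big(\lambda(x)-w,\ \ell(x)+\phi(x)\big)$$
for a nonsingular triangular matrix $T$. Hence
$$S_\theta(w)=\{x\mid\lambda(x)=w,\ \ell(x)+\phi(x)=0\}.$$
With $f_*=(f+\theta)(w_*,\cdot)$, the mapping $S_*$ is the inverse of $Tg$, where $g=(\lambda-w_*,\ \ell+\phi)$.

Fix a bounded open neighborhood $\Theta_0$ of $0$ in $\mathcal A$ on which $\nabla\lambda$ and $\nabla\ell$ are within $0.01$ of $(1,0)$ and $(0,1)$. For $\theta\in\Theta_0$, the affine map $(\lambda,\ell)$ changes distances by factors between $0.98$ and $1.02$.

**Example 6.2** (category cannot be replaced by measure). *The pits can be chosen so that, for a set of $\theta$ of positive measure, $S_\theta$ is a single-valued affine function but the auxiliary mapping lacks the Aubin property at every solution.*

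Choose pits $(c_k,r_k)$ with pairwise disjoint supports whose union is dense, and with $\sum r_k\le\varepsilon$. To do so, run through a countable dense set and place a small pit at each point not yet covered.

The value $\ell(c_k)$ depends with slope $1$ on the constant term of $\theta^2$. By Fubini's theorem, the condition
$$|\ell(c_k)|>2r_k\quad\text{for all }k \tag{6.1}$$
holds on $\Theta_0$ outside a set of measure at most $C\varepsilon$, where $C$ depends only on $\Theta_0$. For small $\varepsilon$ it holds on a set of positive measure.

Under (6.1), $|\ell|>r_k\ge|\phi|$ on the $k$th support. The zero set of $\ell+\phi$ is then the line $\ell=0$, so $S_\theta$ is single-valued and affine. Each point $x_*$ of this line lies outside all the supports and is therefore a limit of centers $c_k$. Each center is a local minimizer of $\ell+\phi$, so $g$ is not open there. This rules out the Aubin property of $S_*$ at $0$ for $x_*$. □

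**Example 6.3** (calmness cannot be included). *The pits can be chosen so that, for every $\theta\in\Theta_0$, there is a solution $(w_*,x_*)$ at which $S_\theta$ is calm for isolated $x_*$ and $S_*$ is not.*

By Weyl's theorem [18], the sequence $\sqrt2p^2+\beta p+\gamma$, $p=1,2,\dots$, is dense modulo $1$ for all real $\beta,\gamma$. A shift of $p$ only changes $\beta$ and $\gamma$. Compactness of $(\mathbb R/\mathbb Z)^2$ therefore gives integers $N_j\ge1$, independent of $\beta$ and $\gamma$, such that any $N_j$ consecutive integers include a $p$ with
$$\sqrt2p^2+\beta p+\gamma\in\big(0,\tfrac1{101j}\big)\pmod 1. \tag{6.2}$$
Put $M_j=103N_j$, $r_1=1$, and $r_j=r_{j-1}/(j(M_j+1))$ for $j\ge2$. The pits of level $j$ have depth $r_j$ and centers
$$c=100r_j\,(p,\ q+\sqrt2p^2),\qquad p,q\in\mathbb Z.$$
Distinct centers of level $j$ are at least $100r_j$ apart.

Fix $\theta\in\Theta_0$. Call a center $c$ of level $j$ *marked* if $r_j<\ell(c)<(1+1/j)r_j$. With $\ell_2=\partial\ell/\partial x_2\in[0.99,1.01]$, we have
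$$\ell(c)-r_j=100r_j\ell_2\,(q+\sqrt2p^2+\beta p+\gamma)$$
for suitable $\beta,\gamma$. So each $p$ satisfying (6.2) yields a marked center. Moreover, $\lambda=\kappa x_1+\mu\ell+\text{const}$, with $0.98\le\kappa\le1.02$ and $|\mu|\le0.02$. It follows that every real number is within $M_jr_j$ of $\lambda(c)$ for some marked center $c$ of level $j$.

Choose marked centers $c_j$ of level $j$ successively, with $|\lambda(c_j)-\lambda(c_{j-1})|\le M_jr_j$. The closed intervals with midpoints $\lambda(c_j)$ and radii $r_j/j$ are nested. Let $w_*$ be their common point, and define $x_*$ by $\lambda(x_*)=w_*$ and $\ell(x_*)=0$. Then
$$0.9r_j\le\|c_j-x_*\|\le3r_j.$$
Thus $x_*$ is at distance more than $r_j/2$ from the level-$j$ support centered at $c_j$, and at least $96r_j$ from every other support of that level. In particular, $\phi(x_*)=0$ and $x_*\in S_\theta(w_*)$.

Pits of level $i<j$ vanish at $c_j$, because $3r_j<r_i/2$. Hence $\phi(c_j)=-r_j$, and
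$$\|g(c_j)\|\le2r_j/j=o(\|c_j-x_*\|).$$
So $S_*$ is not calm at $0$ for isolated $x_*$.

Now let $x\in S_\theta(w)$. If $\phi(x)=0$, then $\ell(x)=0$. Otherwise the infimum defining $\phi(x)$ is attained by a pit of some level $j$. Its center is not $c_j$, since that would give
$$\ell(x)+\phi(x)=\ell(x)+4\|x-c_j\|-r_j\ge\ell(c_j)-r_j>0.$$
Therefore $\|x-x_*\|\ge96r_j$, while $|\ell(x)|\le r_j$. In both cases $|\ell(x)|\le\|x-x_*\|/96$. Since $0.98\|x-x_*\|\le|w-w_*|+|\ell(x)|$, we conclude that $\|x-x_*\|\le2\,|w-w_*|$. □

## 7. Application to variational inequalities and minimization

The normal cone mapping of a nonempty closed convex set is maximal monotone, so Theorem 4.1(ii) applies to it without any regularity of the set.

**Corollary 7.1** (generic necessity of strong regularity). *Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $f$ be $\mathcal C^1$, and let $d\ge1$. For $(a,M,\rho)$ in a residual set, the following are equivalent at every solution $(w_*,x_*)$ of*
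$$f(w,x)+a+Mw+\rho x+N_C(x)\ni0:$$

(a) *the solution mapping has a single-valued Lipschitzian localization at $w_*$ for $x_*$;*

(b) *the variational inequality for $w_*$ is strongly regular at $x_*$.*

*If $C$ is polyhedral, both are equivalent to the Aubin property of the solution mapping at $w_*$ for $x_*$.*

**Proof.** Apply Theorem 4.1(ii). For polyhedral $C$, the Aubin property of $S_*$ is equivalent to strong regularity by [2]. □

Ma and Sun [12] extend the equivalence in [2] to $\mathcal C^2$-cone reducible sets. With their theorem, the last assertion of Corollary 7.1 extends to those sets too.

Perturbations in $\mathcal A_1$ preserve gradient structure. Consider the problem
$$\text{minimize }\ \varphi(w,x)+\langle a+Mw,x\rangle+\tfrac\rho2\|x\|^2+g(x)\ \text{ over }x\in\mathbb R^n, \tag{7.1}$$
where $\varphi$ is $\mathcal C^2$ and $g$ is proper, lower semicontinuous and convex. A local minimizer $x_*$ of a function $\psi$ is *tilt stable* if, for some $\delta>0$, the minimizer of $\psi-\langle y,\cdot\rangle$ over $\mathbb B_\delta(x_*)$ is unique and Lipschitz continuous for $y$ near $0$, and equals $x_*$ at $y=0$.

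**Corollary 7.2** (one generic parameter detects tilt stability). *Let $d\ge1$. For $(a,M,\rho)$ in a residual set, the following are equivalent for every $w_*$ and every local minimizer $x_*$ of (7.1) at $w_*$:*

(a) *the stationary point mapping has a single-valued Lipschitzian localization at $w_*$ for $x_*$;*

(b) *$x_*$ is tilt stable.*

**Proof.** Apply Theorem 4.1(ii) with $f=\nabla_x\varphi$ and $F=\partial g$. If $\psi$ is the objective at $w_*$, the auxiliary mapping can be taken to be $(\partial\psi)^{-1}$. As the sum of a $\mathcal C^2$ function and a convex function, $\psi$ is prox-regular and subdifferentially continuous. For such functions, a local minimizer $x_*$ is tilt stable if and only if $(\partial\psi)^{-1}$ has a single-valued Lipschitzian localization at $0$ for $x_*$ [5; Theorem 3.3]. □

The corresponding result [3; Theorem 8.2] applies to each amply parameterized problem, but it requires at least $n$ parameters and takes $g$ to be the indicator of a polyhedron.
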